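# Optimal Feature Maps for Additive Homogeneous Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—An explicit feature map turns a kernel machine into a linear one, at a cost set by the number of features. We determine, up to a constant factor, how many features are needed to approximate an additive homogeneous kernel within $\epsilon$ on all normalized $D$-bin histograms. For every regularly decaying spectrum $\kappa$ and every $D\ge2$, the answer is
$$D\int_0^\infty\log_+\frac{\sqrt{1+\omega}\,\kappa(\omega)}{\epsilon}\,d\omega .$$
In particular, we: (i) improve the rate $(n/\log n)^{1-\beta}$ of Vedaldi and Zisserman, for $n$ features per bin and spectral decay $|\omega|^{-\beta}$, to $n^{1/2-\beta}$; (ii) attain the resulting rate $n^{-3/2}$ for the intersection kernel in closed form; and (iii) prove a matching lower bound, with no logarithmic loss in $D$ or $\epsilon$, for all feature maps, including those that mix the bins non-linearly. The intersection kernel therefore takes $\Theta(D\epsilon^{-2/3})$ features.

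**Index Terms**—Kernel methods, feature map, intersection kernel, discrepancy, lower bounds.

## 1 Introduction

Linear solvers scale to much larger datasets than kernel solvers, so a kernel is often replaced by an inner product of finitely many features. For the additive homogeneous kernels used with histograms, Vedaldi and Zisserman [1] obtain such features by sampling the spectrum on a uniform grid. Their error bound (Lemmas 3 and 4 of [1]) is uniform over normalized histograms and independent of the number of bins. With $n$ features per bin it is $O(e^{-c\sqrt n})$ for exponentially decaying spectra, and $O((n/\log n)^{1-\beta})$ for spectra decaying as $|\omega|^{-\beta}$.

This leaves two ways of saving features: a better choice of frequencies, and sharing features among the bins. We show that the first gains a power of $n$ in the polynomial case, and that the second can then gain only a constant factor.

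**Related work.** Other bin-by-bin maps are due to Maji and Berg [2], Perronnin *et al.* [3], Li *et al.* [4], and Abdullah *et al.* [5]. Chum [6] selects non-harmonic frequencies by numerical optimization, and Dao *et al.* [7] select them by Gaussian quadrature.

That well-chosen frequencies can gain a factor $n^{-1/2}$ is classical for periodic functions and signed coefficients. It goes back to Ismagilov and Maiorov; see DeVore and Temlyakov [8]. Here the coefficients must be positive and the error must be controlled on the whole line. We achieve this by repeated partial colouring, a scheme used by Matoušek [9] and Siegel [10] for zonoids and neural networks, together with the theorem of Lovett and Meka [11].

The closest antecedent of our lower bound is the theorem of Malykhin and Ryutin [12] that a product of octahedra is badly approximated by subspaces in a mixed norm. It does not cover non-linear feature maps. Our proof borrows three devices: Pisier's extraction of a linear part by a signed average of noise operators [13], Krivine's Gaussian rounding [14], and the truncation argument of Haagerup and Musat [15].

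**Contributions and overview.** Sect. 2 defines the class of spectra and the quantity that governs the dimension. Sect. 3 gives the feature maps, including the closed form for the intersection kernel. Sect. 4 states the main theorem and the direct sum lemma behind its lower bound. Sect. 5 compares the result with earlier maps, Sect. 6 summarizes it, and Sect. 7 contains the proofs.

## 2 Homogeneous kernels and their spectra

**Homogeneous kernels.** Fix $\gamma>0$. Following [1], we consider kernels
$$k(x,y)=(xy)^{\gamma/2}\,\mathcal K(\log y-\log x),\qquad \mathcal K(\lambda)=\int_{\mathbb R}e^{-\mathrm i\omega\lambda}\kappa(\omega)\,d\omega ,$$
with $k(x,y)=0$ if $xy=0$. The function $\mathcal K$ is the *signature*. The *spectrum* $\kappa$ is even, non-negative and integrable. The additive kernel is $K(\mathbf x,\mathbf y)=\sum_{l=1}^Dk(\mathbf x_l,\mathbf y_l)$, and a histogram $\mathbf x\in[0,\infty)^D$ is *normalized* if $\sum_l\mathbf x_l^\gamma=1$.

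**Feature dimension.** Let $N(D,\epsilon)$ be the least $N$ for which some map $\Psi$ into $\mathbb R^N$ satisfies
$$|K(\mathbf x,\mathbf y)-\langle\Psi(\mathbf x),\Psi(\mathbf y)\rangle|\le\epsilon\quad\text{for all normalized }\mathbf x,\mathbf y. \tag{1}$$
Nothing else is required of $\Psi$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $k$, but never on $D$, $\epsilon$ or the data. The same applies to the threshold in "for small $\epsilon$".

**Regular spectra.** An *envelope* is a function
$$\bar\kappa(t)=\exp\Big(-\int_1^t\beta(s)\frac{ds}{s}\Big),\qquad t\ge1,$$
whose local decay exponent $\beta(s)$ is continuous and at least some $\beta_0>1$. We call $\kappa$ *regular* if $\kappa(\omega)\asymp\bar\kappa(1+|\omega|)$ for an envelope that satisfies, for some constant $B$,
$$\beta(s)\le B\,\beta(t)\qquad\text{whenever }s\le t. \tag{2}$$
Condition (2) holds if the exponent is bounded, and also if it is increasing.

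**Spectral dimension.** Given an envelope, write $\log_+=\max\{\log,0\}$ and set
$$H(t)=\sqrt t\,\bar\kappa(t),\qquad \boxed{\mathcal N(\epsilon)=\int_1^\infty\log_+\frac{H(t)}{\epsilon}\,dt .}$$

**Lemma 1.** *For small $\epsilon$, $\log(1/\epsilon)\lesssim\mathcal N(\epsilon)$ and $\mathcal N(\epsilon/2)\lesssim\mathcal N(\epsilon)$.*

Constant factors in $\epsilon$ thus do not affect the order of $\mathcal N$. In particular, for a regular spectrum $\mathcal N(\epsilon)$ has the order of the integral in the abstract.

### 2.1 Examples

The following spectra are regular. Here $\Lambda=\log(1/\epsilon)$, and $\gamma>0$ is arbitrary.

| kernel | order of $\kappa(\omega)$, $\omega\ge0$ | order of $\mathcal N(\epsilon)$ |
|---|---|---|
| intersection | $(1+\omega)^{-2}$ | $\epsilon^{-2/3}$ |
| power law, $\beta>1$ | $(1+\omega)^{-\beta}$ | $\epsilon^{-2/(2\beta-1)}$ |
| log-normal decay | $e^{-\log^2(1+\omega)}$ | $\sqrt\Lambda\,e^{\sqrt\Lambda}$ |
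| stretched exponential | $e^{-c\omega^\alpha}$ | $\Lambda^{1+1/\alpha}$ |
| $\chi^2$ | $e^{-\pi\omega}$ | $\Lambda^2$ |
| Jensen–Shannon | $(1+\omega)^{-2}e^{-\pi\omega}$ | $\Lambda^2$ |
| Gaussian signature | $e^{-c\omega^2}$ | $\Lambda^{3/2}$ |

## 3 Approximated feature maps

A *homogeneous map* is specified by finitely many frequencies $\omega_j\ge0$ and weights $p_j\ge0$:
$$\hat\Psi(x)=\Big(\sqrt{p_jx^\gamma}\cos(\omega_j\log x),\ \sqrt{p_jx^\gamma}\sin(\omega_j\log x)\Big)_j,\qquad\hat\Psi(0)=0. \tag{3}$$
It is applied to each bin and the results are stacked. This is the map of [1], except that the frequencies need not be equally spaced. Its kernel is exactly $\gamma$-homogeneous, with signature $\hat{\mathcal K}(\lambda)=\sum_jp_j\cos(\omega_j\lambda)$.

For $\lambda=\log(y/x)$ we have $(xy)^{\gamma/2}\cosh(\gamma\lambda/2)=(x^\gamma+y^\gamma)/2$. Summing over the bins shows that (1) holds *for every $D$* as soon as
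$$|\mathcal K(\lambda)-\hat{\mathcal K}(\lambda)|\le\epsilon\cosh(\gamma\lambda/2)\qquad\text{for all }\lambda\in\mathbb R. \tag{4}$$

### 3.1 General spectra

We cut the spectrum into octaves and discretize each by the next lemma. The discretization is very accurate at small arguments and retains a square-root cancellation at large ones.

**Lemma 2.** *Let $\theta>0$, let $m\ge1$ be an integer, and let $\nu$ be a probability measure on $[0,1]$. There is a probability measure $\hat\nu$ on $[0,1]$ with at most $64m$ atoms such that $\mathcal E(u)=\int\cos(\omega u)\,d(\nu-\hat\nu)(\omega)$ satisfies*
$$|\mathcal E(u)|\le2e^{-m}\ \text{ for }|u|\le m/8,\qquad|\mathcal E(u)|\le C_\theta\,m^{-1/2}(1+|u|/m)^\theta\ \text{ for all }u .$$

### 3.2 Closed form for the intersection kernel

The intersection kernel $\min\{x,y\}$ and its $\gamma$-homogeneous variants have spectrum $\kappa(\omega)=\frac2\pi(1+4\omega^2)^{-1}$. Fix an integer $J\ge1$. For integers $|j|\le2J$ and $|r|<m_j$, put
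$$\boxed{m_j=\Big\lceil\frac{2^J}{(1+|j-J|)^2}\Big\rceil,\quad\omega_{jr}=2^{\,j+r/m_j},\quad p_{jr}=\frac{2\log2}{m_j}\Big(1-\frac{|r|}{m_j}\Big)\omega_{jr}\,\kappa(\omega_{jr}).} \tag{5}$$

**Theorem 1.** *The map (3) with parameters (5) has at most $16\cdot2^J$ features per bin. For every $D$, its uniform error on normalized histograms is $O(2^{-3J/2})$.*

## 4 Approximation error analysis

The main result is the following.

**Theorem 2.** *Let $\epsilon>0$ be small.*

*(i) If $\kappa(\omega)\lesssim\bar\kappa(1+|\omega|)$ for an envelope $\bar\kappa$, then one homogeneous map with $O(\mathcal N(\epsilon))$ features per bin satisfies (1) for every $D$.*

*(ii) If $\kappa$ is regular, then for every $D\ge2$*
$$\boxed{N(D,\epsilon)\asymp D\,\mathcal N(\epsilon).}$$

Taking a constant exponent gives the optimal form of the polynomial rate of [1].

**Corollary.** *If $\kappa(\omega)\lesssim(1+|\omega|)^{-\beta}$ with $\beta>1$, then $n$ features per bin achieve uniform error $O(n^{1/2-\beta})$. If $\kappa(\omega)\asymp(1+|\omega|)^{-\beta}$ and $D\ge2$, then every map with $nD$ features has uniform error $\Omega(n^{1/2-\beta})$.*

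**The lower bound.** For a single bin, the eigenvalues of the kernel give a lower bound through the mean square error. For $D$ independent bins this argument loses a factor $\sqrt D$, because errors in different bins cancel at a random pair of histograms. We therefore test the map on correlated pairs, whose joint law depends on the map. This yields the following lemma, which does not use homogeneity.

**Lemma 3.** *There is an absolute constant $c>0$ with the following property. Let $\tilde k$ be a continuous positive definite kernel on a compact interval $S$. Let $\psi_1,\dots,\psi_m$ be signed measures on $S$ with total mass zero and total variation at most one. Suppose that the matrix with entries $\iint\tilde k\,d\psi_i\,d\psi_j$ has all its eigenvalues in $[g,Lg]$, where $g>0$. If $\Psi:S^d\to\mathbb R^N$ satisfies*
$$\Big|\frac1d\sum_{l=1}^d\tilde k(s_l,t_l)-\langle\Psi(\mathbf s),\Psi(\mathbf t)\rangle\Big|\le\frac{c\,g}{\sqrt m\,\log^2(2L)}\qquad\text{for all }\mathbf s,\mathbf t\in S^d,$$
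*then $N\ge dm/2$.*

## 5 Comparison with other feature maps

**Harmonic maps.** For the intersection kernel, the bound of [1] asks for $O(\epsilon^{-1}\log(1/\epsilon))$ features per bin, against $O(\epsilon^{-2/3})$ for (5). For the $\chi^2$ and Jensen–Shannon kernels, the order $\log^2(1/\epsilon)$ is already reached in [1]. Theorem 2 shows that this order is optimal among all maps.

**Projection methods.** The encoding of [2] and additive kernel PCA [3] project the exact features orthogonally, so the residual kernel is positive definite. The eigenvalues of $\min\{x,y\}$ on $[0,1]$ are $\pi^{-2}(i-\frac12)^{-2}$. After a projection of rank $n$, the residual therefore has trace, and hence uniform norm, $\Omega(1/n)$. Such methods cannot reach the rate $n^{-3/2}$.

**Other expansions.** The $\chi^2$ series of [4] converges geometrically when the bin values stay away from zero. By Theorem 2, no map does so uniformly on normalized histograms. The additive-error embeddings of [5] use $O(D^2\epsilon^{-1}\log(D/\epsilon))$ dimensions.

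## 6 Summary

One integral of the spectrum gives the feature dimension of every additive homogeneous kernel with regular spectrum. Maps of the form (3), which depend neither on the data nor on $D$, attain it up to a constant factor. We have not determined that constant, and we make no claim about the very small values of $n$ used in the experiments of [1]. The lower bound concerns feature maps in the usual sense, where the same $\Psi$ is applied to both arguments.

## 7 Proofs

### 7.1 Error bounds

*Proof of Theorem 1:* The number of frequencies is
$$\sum_j(2m_j-1)\le2^{J+1}(\pi^2/3-1)+4J+1\le8\cdot2^J .$$
Let $G_j(v)=2\log2\,(1-|v|)_+\,2^{j+v}\kappa(2^{j+v})$. The integer translates of $(1-|v|)_+$ sum to one, so
$$\mathcal K(\lambda)=\sum_{j\in\mathbb Z}\int G_j(v)\cos(2^{j+v}\lambda)\,dv .$$
The signature $\hat{\mathcal K}$ replaces the $j$-th integral by its Riemann sum of step $1/m_j$ if $|j|\le2J$, and omits it otherwise. The function $G_j$ is continuous. On $[-1,0]$ and on $[0,1]$, it and its first two derivatives are $O(2^{-|j|})$. The omitted terms thus total $O(4^{-J})$.

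Write $u=2^j\lambda$ and $m=m_j$. By Poisson summation, the error of the Riemann sum is at most $\sum_{r\ne0}|I_r|$, where
$$I_r=\int G_j(v)e^{\mathrm i\Theta(v)}dv,\qquad\Theta(v)=u2^v-2\pi rmv .$$
If $|r|m\ge|u|$, then $|\Theta'|\ge4|r|m$ and $|\Theta''|,|\Theta'''|\le|r|m$ on $[-1,1]$. Two integrations by parts, the first without boundary terms, give $|I_r|\lesssim2^{-|j|}(rm)^{-2}$.

There are at most $2|u|/m$ other non-zero values of $r$, and none if $|u|\le m$. For these we use $|\Theta''|\gtrsim|u|$. Van der Corput's lemma [16, Ch. VIII] then gives
$$|I_r|\lesssim|u|^{-1/2}\big(\|G_j\|_\infty+\|G_j'\|_1\big)\lesssim2^{-|j|}|u|^{-1/2}.$$
The error in term $j$ is therefore at most a constant times
$$2^{-|j|}\Big(m^{-2}+m^{-1/2}\min\big\{(|u|/m)^{1/2},(|u|/m)^{3/2}\big\}\Big).$$
The first parts sum to $O(J^44^{-J})$. With $i=j-J$, the second part is at most
$$2^{-3J/2}(1+|i|)^4\,2^{-|i|/2}(1+|\lambda|)^{3/2},$$
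which is summable over $i\in\mathbb Z$. Hence (4) holds with $\epsilon=O(2^{-3J/2})$. □

*Proof of Theorem 2(i):* For $j\ge0$, let band $j$ be the restriction of $2\kappa(\omega)d\omega$ to $2^j\le1+\omega<2^{j+1}$. Its mass is $O(2^{j/2}H_j)$, where $H_j=H(2^j)$. We normalize it, rescale $[0,2^{j+1}]$ to $[0,1]$, and apply Lemma 2 with $\theta=(\beta_0-1)/2$, $u=2^{j+1}\lambda$ and a parameter $m_j$. Let $J\ge1$ be the least integer with $H_J\le\epsilon$.

*Low bands.* For $j<J$, put
$$\ell_j=\log(H_j/\epsilon)>0,\qquad m_j=\lceil C2^j(1+\ell_j)\rceil,\qquad C=\max\{2,128/\gamma\}.$$
If $|u|\le m_j/8$, the error of the band is $O(2^{j/2}H_je^{-m_j})=O(H_je^{-2\ell_j})$. Otherwise $\gamma|\lambda|/4\ge2\ell_j$, and the error is at most a constant times
$$H_j(1+|\lambda|)^\theta\lesssim H_je^{\gamma|\lambda|/4}\le H_je^{-2\ell_j}e^{\gamma|\lambda|/2}.$$
Since $H_{j+1}\le H_j/\sqrt2$, we have $H_je^{-2\ell_j}=\epsilon e^{-\ell_j}\le\epsilon\,2^{-(J-1-j)/2}$. The low bands thus contribute $O(\epsilon e^{\gamma|\lambda|/2})$ in total. As $H$ is decreasing, Lemma 1 gives
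$$2^J\lesssim\sum_{j<J}m_j\lesssim\log(e/\epsilon)+\mathcal N(\epsilon/e)\lesssim\mathcal N(\epsilon).$$

*High bands.* For $j=J+i$ with $i\ge0$, put $m_j=\lfloor2^J/(1+i)^2\rfloor$, and discard the band if $m_j=0$. These $m_j$ sum to $O(2^J)$. The band has mass $O(\epsilon\,2^{J/2}2^{-2\theta i})$, so by Lemma 2 its error is at most a constant times
$$\epsilon\,2^{-\theta i}(1+i)^{1+2\theta}(1+|\lambda|)^\theta .$$
This also holds for a discarded band, since then $2^{J/2}<1+i$. The bound is summable over $i$.

We have obtained (4) with error $O(\epsilon)$ from $O(\mathcal N(\epsilon))$ frequencies. Rescaling $\epsilon$ and using Lemma 1 completes the proof. □

*Proof of Theorem 2(ii):* The upper bound is part (i). For the lower bound we construct measures to which Lemma 3 applies.

*Parameters.* Define $R$ by $H(2R)=\epsilon$, so that $R\to\infty$ as $\epsilon\to0$. Set
$$\ell=\log\frac{H(R)}\epsilon=\int_R^{2R}\Big(\beta(t)-\frac12\Big)\frac{dt}t\ge\frac13 .$$
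By (2) and $\beta-\frac12\ge\beta/2$, we have $\beta\le3B\ell$ on $[1,R]$. With $q=\lceil3B\ell\rceil\asymp\ell$, it follows that
$$\bar\kappa(t)\le(R/t)^q\,\bar\kappa(R)\ \text{ for }1\le t\le R,\qquad\mathcal N(\epsilon)\le2R\ell+qR\lesssim R\ell. \tag{6}$$
Choose a constant $M\ge3$ so large that $\cos(\pi/M)^{2q}\ge e^{-\ell/4}$. Put
$$h=2\pi/R,\qquad m=\lceil\delta R\ell\rceil,\qquad W=(m-1)Mh+(q+1)h .$$
If the constant $\delta>0$ and $\epsilon$ are small enough, then $\gamma W\le\ell/4$.

*Pairing the bins.* On $S=[-1-W,-1]$, let $u_1(s)=s$ and $u_2(s)=\gamma^{-1}\log(1-e^{\gamma s})$. Let $d=\lfloor D/2\rfloor$. To $\mathbf s\in S^d$ assign the histogram with entries $d^{-1/\gamma}e^{u_j(s_l)}$, for $j=1,2$ and $l\le d$, and one more zero entry if $D$ is odd. It is normalized. On these histograms $K$ equals $\frac1d\sum_l\tilde k(s_l,t_l)$, where
$$\tilde k(s,t)=\sum_{j=1,2}\int e^{\xi u_j(s)}\,\overline{e^{\xi u_j(t)}}\,\kappa(\omega)\,d\omega,\qquad\xi=\frac\gamma2+\mathrm i\omega .$$
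Write $\Delta f(s)=f(s+h)-f(s)$ and $a_i=-1-W+(i-1)Mh$. Define measures on $S$ by
$$\psi_i(f)=\frac1{2^qh}\int_{a_i}^{a_i+h}\Delta^qf(s)\,ds,\qquad i=1,\dots,m .$$
They have mass zero and total variation at most one. Their Gram matrix $\Gamma$ is given by
$$z^\top\Gamma z=\sum_{j=1,2}\int\Big|\sum_iz_i\,\psi_i(e^{\xi u_j})\Big|^2\kappa(\omega)\,d\omega. \tag{7}$$

*Least eigenvalue.* In (7), keep only $j=1$ and the frequencies with $\omega h\in[\pi-2\pi/M,\pi]$. There $\kappa(\omega)\gtrsim\bar\kappa(R)$, $|h\xi|\lesssim1$, and $|e^{h\xi}-1|\ge|e^{\mathrm ih\omega}-1|\ge2\cos(\pi/M)$. Moreover,
$$\psi_i(e^{\xi s})=e^{\xi a_i}\Big(\frac{e^{h\xi}-1}2\Big)^q\,\frac{e^{h\xi}-1}{h\xi}.$$
The functions $e^{\mathrm i\omega a_i}$ are orthogonal on this interval of frequencies, whose length is $R/M$. Hence
$$z^\top\Gamma z\gtrsim\cos(\pi/M)^{2q}e^{-\gamma W}R\,\bar\kappa(R)\|z\|^2 .$$
The least eigenvalue $g$ of $\Gamma$ therefore satisfies
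$$g\gtrsim e^{-\ell/2}R\,\bar\kappa(R)=e^{\ell/2}\sqrt R\,\epsilon. \tag{8}$$

*Greatest eigenvalue.* By duality in $L^2$ and Cauchy–Schwarz, term $j$ of (7) is at most $\|z\|^2\sup_f\sum_i|\psi_i(f)|^2$. The supremum is over
$$f=e^{\gamma u_j/2}F(u_j),\qquad F(u)=\int v(\omega)\sqrt{\kappa(\omega)}\,e^{\mathrm i\omega u}d\omega,\qquad\|v\|_2\le1 .$$
Split $F=F_0+F_1$, where $F_0$ carries the frequencies with $1+|\omega|\le R$, and split $f=f_0+f_1$ accordingly. Plancherel's theorem and (6) give
$$\|F_1\|_2^2\lesssim\bar\kappa(R),\qquad\|F_0^{(r)}\|_2^2\lesssim R^{2q}\bar\kappa(R)\quad(0\le r\le q).$$
On $S$ we have $u_j\le0$, $|u_j'|\gtrsim e^{-\gamma W}$, and $|u_j^{(r)}|\lesssim2^rr!$ for $r\ge1$. For $u_2$ the last bound is Cauchy's estimate in the half-plane $\operatorname{Re}s<-\frac12$.

Faà di Bruno's formula expresses the $q$-th derivative of a composition as a sum over at most $q^q$ set partitions. Together with Leibniz's rule and a change of variable, it yields
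$$\|f_1\|_{L^2(S)}^2\lesssim e^{\gamma W}\bar\kappa(R),\qquad\|f_0^{(q)}\|_{L^2(S)}^2\le(2q)^{O(q)}e^{\gamma W}R^{2q}\bar\kappa(R).$$
The intervals $[a_i,a_i+h]$ are disjoint. By the Cauchy–Schwarz and Minkowski inequalities,
$$\sum_i|\psi_i(f)|^2\le\frac1h\Big(\|f_1\|_{L^2(S)}+(h/2)^q\|f_0^{(q)}\|_{L^2(S)}\Big)^2\le(2q)^{O(q)}R\,\bar\kappa(R).$$
Comparing with (8), the condition number $L$ of $\Gamma$ satisfies $\log(2L)\lesssim\ell^2$.

*Conclusion.* Since $m\asymp R\ell$,
$$\frac g{\sqrt m\,\log^2(2L)}\gtrsim e^{\ell/2}\ell^{-9/2}\epsilon\gtrsim\epsilon .$$
Lemma 3 and (6) give $N(D,c'\epsilon)\ge dm/2\gtrsim D\,\mathcal N(\epsilon)$ for a constant $c'>0$. Lemma 1 removes $c'$. □

### 7.2 Proofs of the lemmas

*Proof of Lemma 1:* The function $H$ decreases from $H(1)=1$, so $\mathcal N(\epsilon)\ge\log(H(2)/\epsilon)$. Also $H(4t)\le H(t)/2$. Splitting the integral at $t=4$ gives $\mathcal N(\epsilon/2)\le3\log(2/\epsilon)+4\mathcal N(\epsilon)$. □

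*Proof of Lemma 2:* We use the partial colouring theorem [11, Theorem 4] in the following form. If $v_r\in\mathbb R^n$ and $c_r\ge0$ satisfy $\sum_re^{-c_r^2/16}\le n/16$, then there is $z\in[-1,1]^n$ with $|\langle z,v_r\rangle|\le c_r\|v_r\|$ for all $r$ and $|z_i|=1$ for at least $n/2$ indices. In [11] the family is finite and $|z_i|\ge1-\delta$ for arbitrarily small $\delta$; our form follows by compactness.

Suppose first that $\nu$ consists of $M>64m$ atoms. Let $\omega_1,\dots,\omega_n$ be the $n=\lfloor M/2\rfloor\ge32m$ lightest. Their weights $p_i$ are at most $2/M$. We impose two families of constraints:

- the vectors $(p_i\omega_i^r)_i$ for $0\le r<m$, with threshold zero;
- the vectors $(p_i\cos r\omega_i)_i$ for $r\ge1$, with threshold $C(r/n)^\theta$.

If $C$ is large in terms of $\theta$, the exponential sum is at most $m+n\int_0^\infty e^{-C^2t^{2\theta}/16}dt\le n/16$.

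Take the resulting $z$, changing its sign if necessary so that at least $n/4\ge M/9$ coordinates equal $-1$. Replace each $p_i$ by $p_i(1+z_i)\ge0$. This preserves the mass and all moments of order less than $m$, and leaves at most $8M/9$ atoms. It changes the integral of $\cos r\omega$ by at most $C(r/m)^\theta\sqrt{2/M}$.

Repeat until at most $64m$ atoms remain. The changes are dominated by a geometric series, so
$$|\mathcal E(r)|\le C'm^{-1/2}(|r|/m)^\theta\qquad(r\in\mathbb Z).$$
This bound and the equality of moments extend to arbitrary $\nu$ by weak limits, because the probability measures on $[0,1]$ with at most $64m$ atoms form a weakly compact set.

Let $\varphi$ be a Schwartz function whose Fourier transform equals one on $[-1,1]$ and is supported in $(-\pi,\pi)$. Poisson summation gives $\mathcal E(u)=\sum_r\mathcal E(r)\varphi(u-r)$, which proves the second bound of the lemma. The equality of moments and Taylor's formula give $|\mathcal E(u)|\le2|u|^m/m!$. For $|u|\le m/8$ this is at most $2(e/8)^m\le2e^{-m}$. □

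*Proof of Lemma 3:* All constants in this proof are absolute. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the trace inner product.

**Step 1: a discrete model.** By uniform continuity of $\tilde k$, we may assume that $\Psi$ is constant on the cells of a fine grid, at the price of doubling the error. It is then measurable.

Let $\Omega=\{0,\pm e_1,\dots,\pm e_m\}^d\subset\mathbb R^{dm}$. We call the $dm$ coordinates *sites*; they form $d$ *blocks*. Fix a probability measure $\pi_0$ on $S$, and define probability measures
$$\pi_{\pm e_i}=2(\pm\psi_i)_++(1-\|\psi_i\|_{\rm TV})\,\pi_0 .$$
For $x\in\Omega$ set
$$\nu_x=\tfrac12\Big(\bigotimes_l\pi_{x_l}-\bigotimes_l\pi_{-x_l}\Big),\qquad\Phi(x)=\sqrt{d/g}\int\Psi\,d\nu_x .$$
The measure $\nu_x$ has total variation at most one, and its $l$-th marginal is $\sum_ix_{l,i}\psi_i$. Hence $\Phi(-x)=-\Phi(x)$, and
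$$|\langle\Phi(x),\Phi(y)\rangle-x^\top\Gamma y|\le\eta d,\qquad\eta=\frac{2c}{\sqrt m\,\log^2(2L)}. \tag{9}$$
Here $\Gamma$ is block diagonal, and each block is the Gram matrix divided by $g$. Its eigenvalues lie in $[1,L]$.

Let $p=1/(em)$. Let $\mu$ be the law on $\Omega$ with independent blocks, in which a block takes each value $\pm e_i$ with probability $p/2$ and is zero otherwise. Call a random pair $(x,y)$ *admissible* if both members have law $\mu$ and
$$\mathbb E\,\|\mathbb E[x\mid y]\|^2\le d/m,\qquad\mathbb E\,\|\mathbb E[y\mid x]\|^2\le d/m .$$

**Step 2: reduction to the linear part of $\Phi$.** Let $\Phi=\sum_r\Phi_r$ be the orthogonal Hoeffding decomposition under $\mu$, in which $\Phi_r$ collects the components involving exactly $r$ blocks. Since $\Phi$ is odd, $\Phi_0=0$ and each $\mathbb E[\Phi\mid x_l]$ is odd. Thus $\Phi_1(x)=Ax$ for an $N\times dm$ matrix $A$. Put $Z=\Phi-\Phi_1$.

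Let $T_\rho$ be the averaging operator that keeps each block with probability $\rho$ and resamples it otherwise. Then $T_\rho\Phi=\sum_r\rho^r\Phi_r$, and averaging (9) gives
$$|\langle\Phi(x),T_\rho\Phi(y)\rangle-\rho\,x^\top\Gamma y|\le\eta d\qquad(0\le\rho\le1). \tag{10}$$
Taking $x=y$ and $\rho=1,\frac12$, we obtain
$$\mathbb E\|Z\|^2\le2\sum_{r\ge2}(1-2^{1-r})\,\mathbb E\|\Phi_r\|^2=2\,\mathbb E\langle\Phi,\Phi-2T_{1/2}\Phi\rangle\le6\eta d. \tag{11}$$

Let $q=\lceil\log_2(2L)\rceil$. Markov's inequality for polynomials $f$ of degree at most $q$ gives $|f'(0)|\le16q^2\max_{[0,1/8]}|f|$. By the Hahn–Banach theorem, there is a signed measure $\tau$ on $[0,\frac18]$, of total variation at most $16q^2$, with $\int f\,d\tau=f'(0)$ for these polynomials. So $\int\rho\,d\tau=1$, and for all $r\ge2$
$$\Big|\int\rho^r\,d\tau\Big|\le16q^2\,8^{-q-1}\le2^{-q}.$$
Consequently
$$Z=\Big(\Phi-\int T_\rho\Phi\,d\tau\Big)+\tilde Z,\qquad\mathbb E\|\tilde Z\|^2\le4^{-q}\cdot6\eta d .$$
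By (10), the inner product of $\Phi(x)$ with any value of the bracket is at most $(1+16q^2)\eta d$ in modulus.

Now let $(x,y)$ be admissible. Applying (9) to two conditionally independent copies of $x$ given $y$ shows that
$$\mathbb E\|\mathbb E[\Phi(x)\mid y]\|^2\le Ld/m+\eta d .$$
By Cauchy–Schwarz, $|\mathbb E\langle\Phi(x),\tilde Z(y)\rangle|\le d\sqrt{6\eta(\eta+1/m)}$. The same bounds hold with $x$ and $y$ exchanged. We insert them, with (9) and (11), into
$$\langle Ax,Ay\rangle=\langle\Phi(x),\Phi(y)\rangle-\langle\Phi(x),Z(y)\rangle-\langle Z(x),\Phi(y)\rangle+\langle Z(x),Z(y)\rangle .$$
For $E=\Gamma-A^\top A$ and every admissible pair, this gives
$$|\mathbb E\,x^\top Ey|\le\eta'd,\qquad\eta'=O\big(q^2\eta+\sqrt{\eta/m}\big). \tag{12}$$

Let $P$ be the orthogonal projection onto $\ker A$. Then
$$\langle E,P\rangle=\operatorname{tr}(\Gamma P)\ge dm-N. \tag{13}$$
Write $P=P'+P''$, where $P'$ retains the entries of modulus greater than $m^{-1/2}$. We bound the two contributions to $\langle E,P\rangle$ with different admissible pairs.

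**Step 3: the large entries.** Put $w_{ab}=|P'_{ab}|/\sqrt m\le P_{ab}^2$. The matrix $w$ is symmetric, and
$$\sum_bw_{ab}\le1,\qquad\sum_{a,b}w_{ab}^2\le\frac{\operatorname{tr}P}m\le d. \tag{14}$$
Choose $s_{ab}\in\{\pm1\}$ with $s_{ab}E_{ab}=|E_{ab}|$.

Take a left and a right copy of the sites. Independently for each $(a,b)$, create a Poisson number of *links* with mean $w_{ab}/m$. Each link draws a fair sign $\sigma$. It places a particle of sign $\sigma$ at the left site $a$, and one of sign $\sigma s_{ab}$ at the right site $b$. Add independent Poisson numbers of unlinked particles with fair signs, so that the mean count at every site is $1/m$.

Let $x_a$ be the sign of the left particle at $a$ if there is one and it is alone in its block, and let $x_a=0$ otherwise. Define $y$ likewise on the right. On either side the particles form a Poisson process with independent fair signs and mean one per block. So $x$ and $y$ have law $\mu$.

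To check admissibility, condition on the left particles $u$, with their sites $a_u$ and signs $\sigma_u$. Particle $u$ is linked to site $b$ with probability $w_{a_ub}$. The conditional mean of $y_b$ is therefore
$$\sum_u\sigma_u\,s_{a_ub}\,\vartheta_{ub},\qquad0\le\vartheta_{ub}\le w_{a_ub},$$
where $\vartheta_{ub}$ is the conditional probability that $u$ is linked to $b$ and its partner is alone in its block. This probability does not depend on the signs. By Jensen's inequality and (14),
$$\mathbb E\|\mathbb E[y\mid x]\|^2\le\mathbb E\sum_{u,b}w_{a_ub}^2=\frac1m\sum_{a,b}w_{ab}^2\le\frac dm .$$
The other condition follows in the same way.

The product $x_ay_b$ averages to zero unless the two particles are linked to each other. The event that there is exactly one link $(a,b)$, and no other particle in either of its two blocks, has probability at least $e^{-2}w_{ab}/m$. Hence $s_{ab}\,\mathbb E\,x_ay_b\ge e^{-2}w_{ab}/m$, and (12) gives
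$$|\langle E,P'\rangle|\le\sqrt m\sum_{a,b}w_{ab}|E_{ab}|\le e^2m^{3/2}\eta'd. \tag{15}$$

**Step 4: the small entries.** Let $I$ and $J$ be the supports of two independent samples from $\mu$, and let $\Pi_I,\Pi_J$ be the coordinate projections. We first claim that every matrix $Y=Y(I,J)$ supported on $I\times J$ with $\|Y\|\le1$ satisfies
$$|\langle E,\mathbb EY\rangle|\le2\eta'd. \tag{16}$$

Let $c_0=\operatorname{arsinh}1$ and $C_{ab}=\sin(c_0Y_{ab})$. Entrywise products of contractions are contractions, so the sine series gives $\|C\|\le\sinh c_0=1$. Given $I$ and $J$, we may thus draw standard Gaussian vectors $\zeta,\zeta'$, jointly Gaussian with cross-covariance $C$. Set $x=\Pi_I\operatorname{sign}\zeta$ and $y=\Pi_J\operatorname{sign}\zeta'$.

Both have law $\mu$. The vector $y$ is independent of $I$, so $|\mathbb E[x_a\mid y]|\le p$, and likewise $|\mathbb E[y_b\mid x]|\le p$. The pair is therefore admissible. The arcsine formula gives $\mathbb E[xy^\top\mid I,J]=(2c_0/\pi)Y$. Since $2c_0/\pi>\frac12$, (12) proves (16).

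Let $\mathcal T$ be the set of matrices $Q$ with entries of modulus at most $1$, rows and columns of squared norm at most $1/p$, and $\|Q\|\le1/p$. We show that each $Q\in\mathcal T$ is a multiple of an average as in (16), up to a remainder in $\frac14\mathcal T$.

Let $X=\Pi_IQ\Pi_J$, so that $\mathbb EX=p^2Q$. Split each singular value $\sigma$ of $X$ as $\min\{\sigma,2\}+(\sigma-2)_+$. This gives $X=Y+V$, with both terms supported on $I\times J$ and $\|Y\|\le2$. Since $(\sigma-2)_+\le\sigma^2/8$, Cauchy–Schwarz gives
$$|u^\top Vv|\le\tfrac18\|X^\top u\|\,\|Xv\|\qquad\text{for all vectors }u,v. \tag{17}$$
For a unit vector $v$, independence of the blocks implies
$$h_a:=\mathbb E(Q\Pi_Jv)_a^2\le p^2(Qv)_a^2+p\sum_bQ_{ab}^2v_b^2 .$$
Thus $h_a\le2p$ and $\sum_ah_a\le2$. Also $\Pr(a'\in I\mid a\in I)\le p$ for $a'\ne a$, and the same holds for $J$. We obtain the following bounds, together with their transposed versions:
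$$\mathbb E\|Xv\|^2\le2p,\qquad\mathbb E\big[\|Xv\|^2\mid a\in I\big]\le4p,$$
$$\mathbb E\big[\|X^\top e_a\|^2\mid a\in I\big]\le1,\qquad\mathbb E\big[\|X^\top e_a\|^2\mid a\in I,\,b\in J\big]\le2 .$$
Put $Q'=p^{-2}\mathbb EV$. By (17) and Cauchy–Schwarz, for unit vectors $u,v$,
$$\begin{aligned}|Q'_{ab}|&=\big|\mathbb E[V_{ab}\mid a\in I,\,b\in J]\big|\le\tfrac14,\\ |e_a^\top Q'v|&=p^{-1}\big|\mathbb E[e_a^\top Vv\mid a\in I]\big|\le\tfrac14p^{-1/2},\\ |u^\top Q'v|&\le\tfrac14p^{-1}.\end{aligned}$$
Columns are treated like rows, so $4Q'\in\mathcal T$.

Let $\Xi=\max_{Q\in\mathcal T}|\langle E,Q\rangle|$, which is finite. Since $Q=p^{-2}\mathbb EY+Q'$, applying (16) to $Y/2$ gives $\Xi\le4p^{-2}\eta'd+\Xi/4$. Hence $\Xi\le\frac{16}3e^2m^2\eta'd$.

The matrix $\sqrt m\,P''$ belongs to $\mathcal T$. Indeed, its entries have modulus at most $1$, and its rows and columns have squared norm at most $m$. Moreover, (14) and Schur's test give $\|P'\|\le\sqrt m$, so $\|\sqrt m\,P''\|\le2m\le1/p$. Therefore
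$$|\langle E,P''\rangle|\le\tfrac{16}3e^2m^{3/2}\eta'd. \tag{18}$$

**Conclusion.** Combining (13), (15) and (18),
$$dm-N\le47\,\eta'\sqrt m\cdot dm .$$
By (9) and (12), $\eta'\sqrt m=O(c+\sqrt c)$. For a small enough absolute constant $c$, it follows that $N\ge dm/2$. □
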